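# Constant-Factor Optimality of Nested Aggregation for Synchronous Local SGD With IID Stragglers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client-edge-cloud federated learning averages models often in small groups and rarely in large ones. Existing work tunes the frequencies of this hierarchy, but does not show whether another averaging pattern could train faster. We answer this question for synchronous local SGD with a constant learning rate, IID data, smooth convex losses and free communication. Step durations are IID copies of an arbitrary random variable $X\ge0$ with finite mean. Among all sequences of doubly stochastic averaging matrices, an explicit nested schedule minimizes, up to a universal constant, the expected time to reach a small worst-case time-averaged error. To the same precision, we give formulas for this time and for the least time per step at a given client drift. Drift and time per step can both stay bounded as the number $N$ of clients grows if and only if $\int_0^\infty(\Pr(X>x)/x)^{1/3}dx<\infty$. For Pareto durations of index $\alpha>2$ and unit drift, the time per step has order $N^{1/\alpha}$ with one tier, $N^{1/\alpha^2}$ with two tiers, and $1$ with the optimal hierarchy.**

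***Index Terms*—Aggregation frequency, client-edge-cloud, federated learning, last-passage percolation, stragglers.**

## I. Introduction

Federated learning (FL) [1] alternates local training with model averaging. Client-edge-cloud FL (CEC-FL) [2] uses two tiers: each edge server averages its clients every $p$ steps, and the cloud averages all edges every $pq$ steps.

However, every aggregation is also a barrier. Frequent averaging keeps the local models close, but makes clients wait for one another. Luo *et al.* [3] express this conflict as the problem of minimizing training time subject to constraints on convergence and average waiting time. Their method, FedAda, chooses frequencies from a convergence upper bound and the speeds observed in the previous round.

Two questions remain. Matching frequencies to observed speeds removes predictable waiting, but what is the unavoidable cost of unpredictable delays? And is a hierarchy the right structure at all, when one could use gossip, overlapping groups, or groups that change at every step?

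In this paper, we answer both questions up to universal constants for synchronous local SGD with IID step durations and free communication. The contributions are as follows.

- We bound from below the time per step of every doubly stochastic schedule, in terms of how well it averages gradient noise (Theorem 1). The bound holds for every duration distribution with finite mean.
- We construct a nested schedule that attains the bound (Theorem 2). This determines the trade-off between time and drift, and gives an exact criterion for scalability (Theorem 3 and Corollary 1).
- For smooth convex losses, IID data and a constant learning rate, we determine the least time to reach a small worst-case time-averaged error. A nested schedule attains it (Theorem 4).
- For Pareto durations, we determine what each extra tier gains. We also show that fixed symmetric gossip is polynomially slower at equal drift when $2<\alpha<3$.

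Section II reviews related work. Sections III and IV present the system and the problem. Sections V and VI analyze convergence and waiting time, and Section VII gives the algorithm and its optimality. Section VIII compares it with standard designs, and Section IX concludes.

## II. Related Work

Hierarchical local SGD is analyzed in [2], [4], and its frequencies are optimized in [3], [5], [6]. These works optimize within a given hierarchical architecture. Wang and Varma [7] observed experimentally that hierarchical averaging mitigates random stragglers. The effect of random computation times is also studied for periodic averaging [8] and for communication graphs [9].

General averaging schedules are analyzed in [10]. Our measure of noise averaging is a time-varying relative of the effective number of neighbors of Vogels *et al.* [11]; see also [12]. Our convergence lemmas adapt known tools: the piecewise quadratic examples of [13], [14], the near-quadratic decomposition of [15], and the inexact-oracle argument of [16].

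Optimal time complexities are known for methods that may discard or interrupt slow computations [17], [18]. Begunov and Tyurin [19] identify regimes in which synchronous SGD is nearly as fast. We study a different question: every computation must finish, and only the averaging pattern is free.

The running time of a synchronous system is a last-passage time. Martin [20] gave a sufficient tail condition for linear growth on lattices, and our upper bound uses the same kind of decomposition by weight size. Zeng *et al.* [21] relate the scalability of a given fork-join network to its dimension. Multiscale effects at critical tails appear in [22], and a sharp lattice criterion is given in [23]. Our lower bound uses Park and Pham's theorem on selector processes [24], together with the spread measures of Talagrand [25].

In summary, earlier analyses of synchronous waiting fix the network or a family of networks. To our knowledge, the optimum over all time-varying averaging schedules was not known.

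## III. Overview of the System

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

### A. Learning Problem

There are $N$ clients, which minimize $f:\mathbb R^d\to\mathbb R$ from a common initial model $\omega^0$.

*Assumption 1 (Smooth Convex Loss):* $f(\omega)=\frac12\omega^\top A\omega+\varphi(\omega)$, where $0\preceq A\preceq L\mathbf I$ and $\varphi$ is convex with $\delta$-Lipschitz gradient, $0<\delta\le L$. Some minimizer $\omega^*$ satisfies $\|\omega^0-\omega^*\|\le B$.

The case $\delta=L$ includes all $L$-smooth convex losses. Smaller $\delta$ describes nearly quadratic losses.

*Assumption 2 (IID Data):* Given the past, the stochastic gradients of one step are independent. Each is unbiased for $\nabla f$ at the client's model and has variance at most $\sigma^2$, where $\sigma>0$.

### B. Training Process

A *schedule* on $n\le N$ clients is a sequence $\mathbf W=(W_1,\dots,W_T)$ of nonnegative doubly stochastic $n\times n$ matrices. With learning rate $\eta$, the models evolve by

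$$\omega_j^t=\sum_kW_t(j,k)\,(\omega_k^{t-1}-\eta g_k^t),\tag{1}$$

where $g_k^t$ is a stochastic gradient at $\omega_k^{t-1}$. Let $\bar\omega^t$ be the average model, $W_{t:s}=W_t\cdots W_s$, and $\mathbf J$ the matrix with all entries $1/n$.

A *nested* schedule consists of tiers, each with a period and a group size. Each period divides the next, each size divides the next, and the top size is $n$. Groups are blocks of consecutive clients. After step $t$, the groups of the highest tier whose period divides $t$ average their models. If there is no such tier, then $W_t=\mathbf I$. FedAvg has one tier and CEC-FL has two.

The *drift* of a schedule is

$$\mathcal D_t=\frac1n\sum_{s=1}^t\|W_{t:s}-\mathbf J\|_F^2,\qquad\mathcal D(\mathbf W)=\frac1T\sum_{t=1}^T\mathcal D_t .$$

If the gradients are pure noise of variance $\sigma^2$, then $\eta^2\sigma^2\mathcal D_t$ is exactly the mean squared distance of a local model from $\bar\omega^t$.

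We also need a version with memory $h\in\mathbb N$. Put

$$c_r(j,t)=\sum_kW_{t:t-r+1}(j,k)^2,\qquad\Gamma_h(\mathbf W)=\Bigg(\operatorname*{avg}_{j,\ h\le t\le T}\sqrt{\sum_{r=1}^hc_r(j,t)}\Bigg)^2 .$$

By double stochasticity, $c_r(j,t)$ is nonincreasing in $r$ and at least $1/n$.

### C. Motivation and Basic Idea

Consider tiers with periods $b=1,2,4,\dots$ and sizes $n_b$. Once every $b$ steps, a group waits for the worst of $bn_b$ durations. The same tier contributes about $b/n_b$ to the drift. Balancing these costs across tiers gives our algorithm. The main difficulty is to show that an arbitrary schedule, which has no tiers, still pays the *sum* of such waiting costs over all time scales.

## IV. Optimizing the Aggregation Schedule: Problem Formulation

### A. Training Time Model

*Assumption 3 (IID Stragglers):* Step $t$ of client $j$ takes time $X_{j,t}$. These times are independent copies of $X\ge0$, with $0<\mathbb EX<\infty$, and are independent of the gradient noise. Communication takes no time.

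Client $j$ starts step $t+1$ once it and all clients $k$ with $W_t(j,k)>0$ have finished step $t$. Call $(k_1,\dots,k_T)$ a *causal path* if, for each $t<T$, either $k_{t+1}=k_t$ or $W_t(k_{t+1},k_t)>0$. By induction on $t$, the expected training time is $T\tau(\mathbf W)$, where

$$\tau(\mathbf W)=\frac1T\,\mathbb E\max_{\text{causal paths}}\ \sum_{t=1}^TX_{k_t,t}.\tag{2}$$

The average waiting time per step is $\tau-\mathbb EX\ge0$.

### B. Mathematical Formulation

Let $\mathrm{Err}(\mathbf W,\eta)$ be the supremum of $\frac1T\sum_{t=1}^T\mathbb Ef(\bar\omega^t)-f(\omega^*)$ over all instances satisfying Assumptions 1 and 2. We consider two problems:

$$\textbf{P1}:\quad\inf_{n\le N,\ T,\ \eta,\ \mathbf W}T\tau(\mathbf W)\quad\text{s.t.}\quad\mathrm{Err}(\mathbf W,\eta)\le\varepsilon,$$

$$\textbf{P2}:\quad\inf_{\mathbf W}\tau(\mathbf W)\quad\text{s.t.}\quad\mathcal D(\mathbf W)\le D,\quad\text{with $n=N$ and $T$ given}.$$

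To state their solutions, write $X=Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ nonincreasing. Set $Q=0$ on $[1,\infty)$. For $m>0$, define

$$\mu(m)=m\int_0^{1/m}Q(u)\,du,\qquad\psi(m)=\big(\mu(m)^2/m\big)^{1/3}.$$

The function $\mu$ is nondecreasing, $\mu(m)/m$ is nonincreasing, and $Q(1/m)\le\mu(m)\le m\,\mathbb EX$. For integer $m$, the expected maximum of $m$ durations is $\int_0^1Q(u)m(1-u)^{m-1}du$, which lies in $[\mu(m)/e,\mu(m)]$. For $h\ge1$ and $D>0$, put

$$\Lambda(h,D)=\int_{1/D}^{2h^2/D}\psi(m)\,\frac{dm}m,\qquad\Phi(h,D)=\mathbb EX+\sqrt{\Lambda(h,D)^3/D}.\tag{3}$$

For $s\ge1$,

$$s^{-1/3}\le\psi(sm)/\psi(m)\le s^{1/3}.\tag{4}$$

The range of integration in (3) has logarithmic length at least $\ln2$. Hence changing $h$ or $D$ by a constant factor changes $\Phi$ by at most a constant factor.

## V. Convergence Analysis

Two lemmas relate the error to the averaging of noise.

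*Lemma 1:* Suppose $W_t=\mathbf J$ whenever $b^*$ divides $t$, and $\mathcal D_t\le D$ for all $t$. If $\eta\le1/(2L)$ and $\eta\delta b^*\le1/2$, then

$$\mathrm{Err}(\mathbf W,\eta)\le\frac{B^2}{2\eta T}+\frac{\eta\sigma^2}n+2\delta\eta^2\sigma^2D .$$

*Proof:* Let $\Theta^t$, $G^t$ and $\Xi^t$ be the matrices whose $j$-th rows are $\omega_j^t-\bar\omega^t$, $\nabla\varphi(\omega_j^t)-\nabla\varphi(\bar\omega^t)$ and the noise in $g_j^t$. If $t_0$ is the largest multiple of $b^*$ not exceeding $t$, then

$$\Theta^t=-\eta\sum_{s=t_0+1}^t(W_{t:s}-\mathbf J)(G^{s-1}+\Xi^s)(\mathbf I-\eta A)^{t-s}.$$

Let $v^2=\max_t\mathbb E\|\Theta^t\|_F^2/n$. The noise terms are orthogonal across clients and steps, and $\|G^s\|_F\le\delta\|\Theta^s\|_F$. Therefore $v\le\eta\delta b^*v+\eta\sigma\sqrt D$, which gives $v^2\le4\eta^2\sigma^2D$.

Let $l_t$ be the tangent plane of $\frac12\omega^\top A\omega$ at $\bar\omega^t$, plus the average of the tangent planes of $\varphi$ at the $\omega_j^t$. For every $\omega$,

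$$l_t(\omega)\le f(\omega)\le l_t(\omega)+L\|\omega-\bar\omega^t\|^2+\tfrac\delta{2n}\|\Theta^t\|_F^2.$$

Also $\bar\omega^{t+1}=\bar\omega^t-\eta(\nabla l_t+\xi)$, where $\xi$ is centered with variance at most $\sigma^2/n$. Apply the right inequality at $\bar\omega^{t+1}$ and the left one at $\omega^*$. Since $L\le1/(2\eta)$,

$$\mathbb Ef(\bar\omega^{t+1})-f(\omega^*)\le\frac{\mathbb E\|\bar\omega^t-\omega^*\|^2-\mathbb E\|\bar\omega^{t+1}-\omega^*\|^2}{2\eta}+\frac{\eta\sigma^2}n+\frac{\delta v^2}2 .$$

Averaging over $t$ completes the proof. ∎

*Lemma 2:* Let $\mathbf W$ be any schedule with $\mathrm{Err}(\mathbf W,\eta)\le\varepsilon\le\delta B^2/600$. Let $h=\lceil1/(\eta\delta)\rceil$, and let $\mathbf W'$ consist of the first $T-h$ matrices. Then

$$\eta<\frac2L,\qquad T\ge\frac{B^2}{16\eta\varepsilon}\ge11h,\qquad\frac hn\le\Gamma_h(\mathbf W')\lesssim\frac\varepsilon{\delta\eta^2\sigma^2}.$$

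*Proof:* Take $f(x)=\lambda x^2/2$, exact gradients and $\omega^0=B$. If $\eta L\ge2$, the choice $\lambda=L$ gives error at least $LB^2/2>\varepsilon$. The choice $\lambda=\min\{L,1/(4\eta T)\}$ gives error at least $\lambda B^2/4$, which forces $T\ge B^2/(16\eta\varepsilon)$. This is at least $11h$ because $h\le3/(\eta\delta)$. The bound $\Gamma_h\ge h/n$ follows from $c_r\ge1/n$.

Now let $\lambda=\delta/8$, $f'(x)=\lambda(3x+|x|)/2$, $f(0)=0$ and $\omega^0=0$. Let the gradient noise be $\sigma\xi_{k,s}$, with independent standard Gaussians $\xi_{k,s}$. The map $x\mapsto x-\eta f'(x)$ has slope at least $1-2\eta\lambda>0$, and $(1-2\eta\lambda)^{h-1}\ge3/4$.

Fix $j$ and $t\ge h$, and put $v=\sum_{r\le h}c_r(j,t)$. Consider the unit vector in noise space with entries $W_{t:s}(j,k)/\sqrt v$ for $t-h<s\le t$, and zero elsewhere. Its entries are nonnegative. By induction in (1), moving the noise in this direction decreases $\omega_j^t$ at rate at least $\frac34\eta\sigma\sqrt v$. Conditioning on the orthogonal part of the noise gives

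$$\mathbb E|\omega_j^t|\ge\tfrac34\eta\sigma\sqrt{2v/\pi}.\tag{5}$$

Let $y_t=-\mathbb E\bar\omega^t$ and $z_t=\operatorname{avg}_j\mathbb E|\omega_j^t|$. Averaging (1) gives $y_{t+1}=(1-\frac32\eta\lambda)y_t+\frac12\eta\lambda z_t$. Since $\eta\lambda h\ge1/8$, (5) yields

$$\sum_{t=1}^Ty_t\ge\frac{1-e^{-3/16}}3\sum_{s=h}^{T-h}z_s\gtrsim T\eta\sigma\sqrt{\Gamma_h(\mathbf W')}.$$

Finally, $f(x)\ge\lambda x^2/2$, so Jensen's inequality gives $\varepsilon\gtrsim\delta\eta^2\sigma^2\Gamma_h(\mathbf W')$. ∎

## VI. Waiting Time Analysis

We now show that good averaging forces waiting. The proof needs a comparison lemma and a combinatorial lemma.

Let $E$ be a finite set. Let $Z(F)=\max_\lambda\sum_{e\in F}\lambda_e$ for $F\subseteq E$, where $\lambda$ ranges over a finite family of nonnegative vectors, not all zero. Let $E_p$ contain each element independently with probability $p\in(0,1)$. Park and Pham [24, Theorem 1.2] prove the following, with a universal constant $C_0$. There is a family $\mathcal G$ of subsets with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every $F$ with $Z(F)\ge C_0\mathbb EZ(E_p)$ contains a member of $\mathcal G$.

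*Lemma 3:* Let $\mathcal R$ contain each $e\in E$ independently with probability $p_e>0$. If a random set $\mathcal A$ satisfies $\Pr(F\subseteq\mathcal A)\le\prod_{e\in F}p_e$ for all $F$, then $\mathbb EZ(\mathcal A)\le C_0\mathbb EZ(\mathcal R)$.

*Proof:* First let all $p_e=p<1$. A union bound over $\mathcal G$ gives $\Pr(Z(\mathcal A)\ge C_0\mathbb EZ(\mathcal R))\le1/2$. Apply this to $k$ independent copies of $\mathcal A$ on disjoint copies of $E$, with $Z$ summed over the copies. As $k\to\infty$, the law of large numbers gives the claim.

In general, fix a small $p$ and replace each $e$ by $\lceil p_e/p\rceil$ clones. Lift $\mathcal A$ by choosing a uniform clone of each of its elements, independently. The lifted set satisfies the hypothesis with the common value $p$. The value of $Z$ on the projection of a set of clones is again a maximum of nonnegative linear functions, so the first case applies. As $p\to0$, the probability that some clone of $e$ is selected tends to $1-e^{-p_e}\le p_e$. Monotonicity of $Z$ finishes the proof. ∎

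Put $\ell_i=4^i$ and fix an integer offset $\theta$. A *cell* of level $i\ge0$ is an interval $[a,a+\ell_i]$ with $a\equiv\theta\pmod{\ell_i}$. A *window* of rank $i$ is a cell $[a,a+4\ell_i]$ of level $i+1$. A *mark* for this window is one of the $2\ell_i$ integers in $[a+\ell_i,a+3\ell_i)$.

*Lemma 4:* Take $k$ marked windows, none of which has in its interior the mark of another window of equal or higher rank. The $k-1$ closed gaps between consecutive marks can be matched to $k-1$ of the windows as follows. The gap matched to a window $I$ of rank $i$ contains a cell $J_I\subseteq I$ of level $i-r_I$, where $r_I\ge0$ and $\sum_Ir_I\le k$.

*Proof:* Insert the marks in order of nonincreasing rank, leaving the first window unmatched. When the mark of $I$ is inserted, no earlier mark is interior to $I$. Hence each gap adjacent to the new mark contains an outer quarter of $I$, which is a cell of level $i$.

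If the new mark is leftmost or rightmost, match $I$ to the new gap, with $r_I=0$. Otherwise the mark splits the gap of some window $I'$. If it is interior to $J_{I'}$, that cell has positive level, because marks are integers. In that case, replace $J_{I'}$ by one of its quarters that avoids the mark, and increase $r_{I'}$ by one. Now $J_{I'}$ lies in one of the two pieces. Match that piece to $I'$ and the other to $I$, with $r_I=0$. Each insertion increases $\sum r_I$ by at most one. ∎

*Theorem 1:* Under Assumption 3, every schedule with $T\ge10h$ and $\Gamma_h(\mathbf W)\le D$ satisfies $\tau(\mathbf W)\gtrsim\Phi(h,D)$.

*Proof:* We place long delays of all scales on one random causal path. Lemma 3 then shows that the true delays produce a comparably long path.

*Step 1: Scales.* Let $i^*=\lfloor\log_4h\rfloor$. For $0\le i\le i^*$, put $\gamma_i=(\operatorname{avg}\sqrt{c_{\ell_i}(j,t)})^2$, with the same average as in $\Gamma_h$. Monotonicity gives $\sum_i\ell_ic_{\ell_i}\le\frac43\sum_{r\le h}c_r$. Minkowski's inequality then gives $\sum_i\ell_i\gamma_i\le\frac43D$. Define

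$$d_i=2^{-i}D+\sum_k2^{-|i-k|}\ell_k\gamma_k,\qquad V_i=\ell_i/d_i,\qquad m_i=\ell_iV_i .$$

These satisfy

$$\sum_id_i\le6D,\qquad V_i\le1/\gamma_i\le n,\qquad2\le V_{i+1}/V_i\le8.\tag{6}$$

Call rank $i$ *active* if $V_i\ge1$.

*Step 2: A marked path.* Let $S_1$ be a uniform client, and let $S$ be the Markov chain with $\Pr(S_{t+1}=j\mid S_t=k)=W_t(j,k)$. Then $S$ is causal and every $S_t$ is uniform. For a cell $J=[a,a+\ell]$, put $\pi_J=W_{a+\ell-1:a}(S_{a+\ell},S_a)$. By Bayes' rule,

$$\mathbb E[\pi_J\mid S_{a+\ell}=j]=c_\ell(j,a+\ell-1).\tag{7}$$

Independently of $S$, choose $\theta$ uniformly modulo $4\ell_{i^*}$. Give an independent uniform mark $t_I$ to each window $I\subseteq[h,T]$ of active rank. *Keep* a window $I$ of rank $i$ if all of the following hold:

1. No mark of higher rank is interior to $I$.
2. For $0\le r\le i$, every cell $J\subseteq I$ of level $i-r$ has $\pi_J\le2^{10+9r}/V_i$.
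3. An independent coin with success probability $2^{-19}$ succeeds.

The expected number of windows of active rank $i$ is $(T-h-4\ell_i+1)/(4\ell_i)\ge T/(8\ell_i)$. Apply Markov's inequality to $\sqrt{\pi_J}$, and use (7), Jensen's inequality and (6). The expected number of these windows that violate condition 2 is at most

$$\sum_{r=0}^i\frac T{\ell_{i-r}}\sqrt{\frac{\gamma_{i-r}V_i}{2^{10+9r}}}\le\frac T{32\ell_i}\sum_{r\ge0}4^r\sqrt{\frac{8^r}{2^{9r}}}=\frac T{16\ell_i}.$$

Given $\theta$ and $S$, condition 1 fails with probability at most $\sum_{k>i}4\ell_i/(2\ell_k)\le2/3$. Hence

$$\mathbb E\,\#\{\text{kept windows of rank }i\}\gtrsim T/\ell_i.\tag{8}$$

Let $\mathcal A$ be the set of triples $(i,S_{t_I},t_I)$ over all kept windows, where $i$ is the rank of $I$. The times in these triples are distinct.

*Step 3: The set $\mathcal A$ is spread.* We claim that every set $F$ of triples satisfies

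$$\Pr(F\subseteq\mathcal A\mid\theta)\le\prod_{(i,j,t)\in F}\frac1{2m_i}.\tag{9}$$

Assume that $F$ is nonempty and the probability is positive. Then $F$ determines $|F|$ marked windows to which Lemma 4 applies. The prescribed marks and successful coins have probability $\prod_F2^{-19}/(2\ell_i)$, independently of $S$.

Let $P_{s,t}$ be the transition matrix of $S$ from time $s$ to time $t$. If a gap $[s,t]$ contains a cell $J=[a,a']$, then for any $z>0$,

$$\Pr(S_t=j,\ \pi_J\le z\mid S_s=k)=\sum_{x,y}P_{s,a}(k,x)\,P_{a,a'}(x,y)\mathbf 1\{P_{a,a'}(x,y)\le z\}\,P_{a',t}(y,j)\le z.$$

The inequality uses double stochasticity. Apply it in each gap to the cell supplied by Lemma 4, with $z$ from condition 2. The earliest mark contributes a factor $1/n$, which is at most $1/V_i$ for the rank $i$ of the unmatched window. By the Markov property, the probability that $S$ visits the prescribed clients and satisfies these conditions is at most

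$$2^{10|F|+9\sum r_I}\prod_FV_i^{-1}\le\prod_F2^{19}/V_i .$$

This proves (9).

*Step 4: Comparison with the true delays.* For active $i$, let $\Delta_i=(1/m_{i+1},1/m_i]$, with $1/m_{i^*+1}=0$. These intervals are disjoint subsets of $(0,1]$, and $|\Delta_i|\ge1/(2m_i)$. Let $x_i$ be the average of $Q$ over $\Delta_i$. Define

$$Z(F)=\max\sum_tx_{i_t}\mathbf 1\{(i_t,k_t,t)\in F\},$$

where the maximum is over causal paths $(k_t)$ and sequences $(i_t)$ of active ranks. By (8), $\mathbb EZ(\mathcal A)\gtrsim T\sum_{i\text{ active}}x_i/\ell_i$.

Let $\mathcal R$ contain each $(i,j,t)$ independently with probability $|\Delta_i|$. Then $Z(\mathcal R)$ is the maximal path weight for the IID weights $Y_{j,t}=\max\{x_i:(i,j,t)\in\mathcal R\}$, with $\max\emptyset=0$. By a union bound, $Y_{j,t}$ is stochastically dominated by $\sum_ix_i\mathbf 1\{U\in\Delta_i\}$. This variable is at most the conditional expectation of $X=Q(U)$ given which interval, if any, contains $U$.

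The maximal path weight is increasing and convex in the weights. Jensen's inequality therefore gives $\mathbb EZ(\mathcal R)\le T\tau$. Applying Lemma 3 for each $\theta$, we obtain

$$\sum_{i\text{ active}}x_i/\ell_i\lesssim\tau.\tag{10}$$

This is also trivially true if there is no active rank.

*Step 5: Summation.* For active $i$,

$$\frac{\mu(m_i)}{\ell_i}=V_i\sum_{k\ge i}x_k|\Delta_k|\le\sum_{k\ge i}\frac{V_i}{V_k}\frac{x_k}{\ell_k}\le\sum_{k\ge i}2^{i-k}\frac{x_k}{\ell_k}.$$

For inactive $i$, we have $\mu(m_i)/\ell_i\le V_i\,\mathbb EX$, and these $V_i$ sum to at most $2$. With (10), this gives $\sum_i\mu(m_i)/\ell_i\lesssim\tau$.

Now $m_0\le1/D$, $m_{i^*}\ge h^2/(96D)$ and $8\le m_{i+1}/m_i\le32$. By (4) and Hölder's inequality,

$$\Lambda(h,D)\lesssim\sum_i\psi(m_i)=\sum_i\Big(\frac{\mu(m_i)}{\ell_i}\Big)^{2/3}d_i^{1/3}\lesssim\tau^{2/3}D^{1/3}.$$

Together with $\tau\ge\mathbb EX$, this proves the theorem. ∎

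## VII. Computing the Aggregation Frequencies: Algorithm Design

### A. The Cube-Root Rule

Equality in Hölder's inequality suggests the following rule. A tier that waits for $m$ durations per period should have a period proportional to $(m\mu(m))^{1/3}$. In this section, $b$ ranges over $1,2,4,\dots$.

**Algorithm 1: Nested Aggregation Schedule.**

*Input:* the law of $X$, a power of two $n$, and a drift budget $D\ge1/n$.

1. Set $h=nD$ and $\Lambda=\Lambda(h,D)$.
2. For each $b$, solve $m_b\,\mu(m_b)=(4\Lambda b^2/D)^{3/2}$ for $m_b$, and set $\nu_b=m_b/b$.
3. Let $b^*$ be the first $b$ with $\nu_b\ge n$.
4. For $b\le b^*$, round $\max\{1,\nu_b\}$ up to a power of two and cap it at $n$. Call the result $n_b$.

*Output:* the tiers with periods $b\le b^*$ and sizes $n_b$.

*Lemma 5:* Consider a nested schedule with periods $1,2,4,\dots,b^*$ and sizes satisfying $n_{2b}\le2^gn_b$. Let $b_0$ be one of the periods, with $b_0=1$ or $n_{b_0}\le2^g$. For $T\ge b^*$,

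$$\tau\le C_g\Big(\mathbb EX+\sum_{b_0\le b\le b^*}\frac{\mu(bn_b)}b\Big),$$

where $C_g$ depends only on $g$.

*Proof:* It suffices to bound one round of $b^*$ steps. Put $u_b=1/(bn_b)$. We first show that IID weights in $[0,y]$ with mean at most $yu_b$ have expected maximal path weight at most $C_gy\ell$, where $\ell=b^*/b$.

During a period of length $b'$, a causal path stays in one group of size $n_{b'}$. Given this group, there are at most $2^g$ choices of subgroup for each half of the period. Hence there are at most $2^{2g\ell}$ possible sequences of groups of size $n_b$. For each sequence, let $\Sigma$ be the total weight of the $\ell bn_b$ client-steps that it covers. Then $\mathbb Ee^{\Sigma/y}\le e^{(e-1)\ell}$. Consequently $\mathbb E\max\Sigma\le y\ell(2g\ln2+e-1)$, as required.

Now split each duration $Q(U)$ according to the value of $U$.

- The part with $u_{2b}<U\le u_b$, for $b_0\le b<b^*$, is covered by the bound above with $y=\mu(2bn_{2b})$.
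- The part with $U\le u_{b^*}$ has expected total $\mu(b^*n)$ over all clients in the round.
- The part with $U>u_{b_0}$ is at most $\mu(n_1)$ per step if $b_0=1$. Otherwise use the bound above with $b=b_0$ and $y=b_0n_{b_0}\mathbb EX$.

Adding these contributions and dividing by $b^*$ proves the lemma. ∎

*Theorem 2:* Under Assumption 3, the output of Algorithm 1 has $b^*\le nD$ and $\mathcal D_t\le D$ for all $t$. For $T\ge nD$, it satisfies $\tau\lesssim\Phi(nD,D)$.

*Proof:* Let $\beta(m)=\sqrt{D/\Lambda}\,(m\mu(m))^{1/3}$, so that $\beta(m_b)=2b$ and $\beta(m)^2=Dm\psi(m)/\Lambda$. For $s\ge1$, we have $s^{1/3}\le\beta(sm)/\beta(m)\le s^{2/3}$. Thus $m_b$ exists and is unique, $2^{3/2}\le m_{2b}/m_b\le8$, and $n_b\le n_{2b}\le4n_b$. Moreover,

$$\frac b{\nu_b}=\frac{D\,\psi(m_b)}{4\Lambda},\qquad\frac{\mu(m_b)}b=2\sqrt{\Lambda/D}\;\psi(m_b).\tag{11}$$

Let $\mathcal I=[1/D,2h^2/D]$. Every $m\in\mathcal I$ lies in some interval $[a,2a]\subseteq\mathcal I$, and (4) gives $\psi(m)\le2\int_a^{2a}\psi(x)\,dx/x\le2\Lambda$. Hence $\beta(m)^2\le2Dm$ on $\mathcal I$.

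At the left endpoint this gives $\beta(1/D)<2$, so $m_1>1/D$. At the right endpoint it gives $m/\beta(m)\ge n$. Since $m/\beta(m)$ is increasing and $\nu_b=2m_b/\beta(m_b)$, we have $m_b\in\mathcal I$ for all $b<b^*$. The intervals $[a,2a]$ chosen for these $m_b$ cover each point at most twice. Therefore

$$\sum_{b<b^*}\psi(m_b)\le4\Lambda.\tag{12}$$

If $b^*>1$, then (11) at $b=b^*/2$ gives $b\le D\nu_b/2<h/2$. So $b^*\le h$ in all cases.

Any $b\le b^*$ consecutive steps include an averaging over groups of size at least $n_b$. By (11) and (12), $\mathcal D_t\le\sum_{b<b^*}b/n_b\le D$.

If $b^*=1$, then $n\in\mathcal I$ and $n\le m_1$. Thus

$$\tau\le\mu(n)=\beta(n)\sqrt{\Lambda/D}\,\psi(n)\le4\sqrt{\Lambda^3/D}.$$

Otherwise, apply Lemma 5 with $g=2$ and with $b_0$ the first $b$ such that $\nu_b\ge1$. For $b\ge b_0$ we have $bn_b\le2m_b$, and also $\psi(m_{b^*})\le2\psi(m_{b^*/2})$. Now (11) and (12) give $\tau\lesssim\Phi(h,D)$. ∎

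### B. Optimality

*Theorem 3:* Under Assumption 3, let $N$ be a power of two, $D\ge1/N$ and $T\ge20ND$. The value of **P2** is $\asymp\Phi(ND,D)$, and Algorithm 1 attains it up to a universal constant.

*Proof:* Theorem 2 gives the upper bound. For the lower bound, let $h=\lceil ND\rceil$. A doubly stochastic $W$ satisfies $\|W\|_F^2=1+\|W-\mathbf J\|_F^2$. By Jensen's inequality, every feasible schedule has

$$\Gamma_h\le\operatorname*{avg}_{t\ge h}\mathcal D_t+h/N\le4D .$$

Theorem 1 now applies. ∎

*Corollary 1:* Under Assumption 3, there are schedules with $\mathcal D$ and $\tau$ uniformly bounded, for all powers of two $N$ and all sufficiently large $T$, if and only if

$$\int_0^\infty\Big(\frac{\Pr(X>x)}x\Big)^{1/3}dx<\infty.\tag{13}$$

*Proof:* By Theorem 3, the condition is $\int_0^\infty\psi(m)\,dm/m<\infty$, since the part over $(0,1)$ is always finite. Put $p_k=\Pr(X>2^k)$ for $k\in\mathbb Z$. Then

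$$\mu(m)=\int_0^\infty\min\{1,m\Pr(X>x)\}\,dx\asymp\sum_k2^k\min\{1,mp_k\}.$$

Summing a geometric series on the left and using subadditivity on the right,

$$\sum_k2^{2k/3}\mathbf 1\{mp_k\ge1\}\lesssim\mu(m)^{2/3}\lesssim\sum_k2^{2k/3}\min\{1,mp_k\}^{2/3}.$$

Integrating either side against $m^{-4/3}dm$ gives a constant times $\sum_k2^{2k/3}p_k^{1/3}$. This sum is comparable to (13). ∎

Condition (13) is slightly stronger than finite variance. For a tail $x^{-2}(\ln x)^{-a}$, the variance is finite when $a>1$, whereas (13) requires $a>3$.

*Theorem 4:* Under Assumptions 1–3, let $0<\varepsilon\le\delta B^2/600$ and $\eta_0=\min\{1/L,N\varepsilon/\sigma^2\}$. The value of **P1** is

$$\asymp\ \inf_{0<\eta\le\eta_0}\ \frac{B^2}{\eta\varepsilon}\,\Phi\Big(\frac1{\eta\delta},\ \frac\varepsilon{\delta\eta^2\sigma^2}\Big).\tag{14}$$

A nested schedule attains this value up to a universal constant.

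*Proof:* For the lower bound, take any feasible $(\mathbf W,\eta)$. Lemma 2 and Theorem 1, applied to $\mathbf W'$, give

$$T\tau(\mathbf W)\gtrsim\frac{B^2}{\eta\varepsilon}\,\Phi\Big(\Big\lceil\frac1{\eta\delta}\Big\rceil,\frac\varepsilon{\delta\eta^2\sigma^2}\Big).$$

Lemma 2 also gives $\eta\lesssim\eta_0$. Dividing $\eta$ by a universal constant brings it into the range of (14), and changes the bound by a constant factor.

For the upper bound, fix $\eta\le\eta_0$. Let $n$ be the least power of two with $n\ge\max\{1,\eta\sigma^2/(2\varepsilon)\}$, so that $n\le N$. Run Algorithm 1 with $D=1/(\eta\delta n)$. Use learning rate $\eta/8$ for $T=\lceil8B^2/(\eta\varepsilon)\rceil$ steps. By Theorem 2 and Lemma 1, the error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/16$.

If $n=1$, then $\tau=\mathbb EX$. Otherwise $D\asymp\varepsilon/(\delta\eta^2\sigma^2)$, and Theorem 2 gives the time in (14). ∎

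*Remark (Adaptive Schedules):* The lower bound also covers policies that fix $n$, $T$ and $\eta$, and at each global aggregation plan the next round from past durations. Each round's durations are independent of its plan. The expected time is therefore $\mathbb E[T\tau(\mathbf W)]$ for the realized schedule $\mathbf W$. This schedule is independent of the gradient noise, and the instances in Lemma 2 do not depend on it. With probability at least $1/2$, its error on the noisy instance is at most $2\varepsilon$, and the same proof applies.

## VIII. Performance Evaluation

The comparison is analytical. Throughout, $\Pr(X>x)=x^{-\alpha}$ for $x\ge1$, with $\alpha>1$, so $\mu(m)\asymp m^{1/\alpha}$ for $m\ge1$. The number $N\ge2$ is a power of two, and the propositions concern sufficiently long runs. Constants may depend on $\alpha$ and on the number $K$ of tiers.

At unit drift, Theorem 3 gives an optimal time per step of order $1$ for $\alpha>2$, $(\ln N)^{3/2}$ for $\alpha=2$, and $N^{2/\alpha-1}$ for $\alpha<2$.

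### A. Impact of the Number of Tiers

*Proposition 1:* Let $D\ge1$ and $s_k=\sum_{i=0}^{k-1}(\alpha-1)^i$. Consider nested schedules on $N$ clients with at most $K$ tiers and drift at most $D$, run for a whole number of top periods. Their least time per step is

$$\tau\asymp1+N^{1/(\alpha s_K)}D^{1/\alpha-1}.$$

*Proof:* Number the tiers from $1$, with periods $b_k$ and sizes $n_k$, and put $n_0=1$. Then

$$\mathcal D_t=\sum_k(t\bmod b_k)\Big(\frac1{n_{k-1}}-\frac1{n_k}\Big).$$

For the lower bound, remove redundant tiers so that $n_k\ge2n_{k-1}$. The drift constraint gives $b_k\le5Dn_{k-1}$. In every period, a group waits for its longest duration, so $\tau\gtrsim(b_kn_k)^{1/\alpha}/b_k$. Hence $n_k\lesssim\tau^\alpha D^{\alpha-1}n_{k-1}^{\alpha-1}$. Iterating gives $N\lesssim(\tau^\alpha D^{\alpha-1})^{s_K}$.

For the upper bound, round $N^{s_k/s_K}$ and $1+Dn_{k-1}/K$ down to powers of two, and call the results $n_k$ and $b_k$. The drift is at most $D$, and every tier has

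$$(b_kn_k)^{1/\alpha}/b_k\asymp N^{1/(\alpha s_K)}D^{1/\alpha-1}.$$

Enlarging groups can only increase (2). Give each dyadic period $b\le b_K$ the size $\max\{1,\max_kn_k\min(1,b/b_k)^g\}$, with $g=\lceil\alpha\rceil$, and apply Lemma 5 with $b_0=1$. The contribution of tier $k$ decays geometrically on both sides of $b_k$. Thus $\tau\lesssim1+\sum_k(b_kn_k)^{1/\alpha}/b_k$. ∎

At unit drift, adding the edge tier reduces the time per step from order $N^{1/\alpha}$ to order $N^{1/\alpha^2}$. An order-optimal CEC-FL design has $p\asymp D$, about $N^{1/\alpha}$ clients per edge, and $q\asymp N^{1/\alpha}$.

### B. Impact of Gossip and Data Heterogeneity

Suppose each client's gradient has a fixed offset, and the offsets are independent and centered with unit variance. For linear $f$, they add $\eta^2\mathcal H_t$ to the mean squared distance from the average model, where

$$\mathcal H_t=\frac1N\|R_t\|_F^2,\qquad R_t=\sum_{s\le t}(W_{t:s}-\mathbf J).$$

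*Proposition 2:*

(a) If all $W_t$ equal one symmetric matrix and $\mathcal D\le1$, then $\tau\gtrsim N^{(3-\alpha)/(2\alpha)}/\sqrt{\ln N}$.

(b) Any schedule with $\mathcal H_t\le H$ for all $t$, where $H\ge1$, has $\tau\gtrsim N^{(3-\alpha)/(2\alpha)}/\sqrt H$.

(c) If $\alpha>3$, nested schedules keep $\mathcal H_t$, $\mathcal D_t$ and $\tau$ bounded uniformly in $N$.

*Proof:* Fix $\ell$. Suppose that for each $k$ there is a doubly stochastic $P_k$ with $\|P_k\|_F^2\le8$, supported on pairs of clients joined by a causal path from step $(2k-1)\ell$ to step $2k\ell+1$. View $(P_k)$ as a schedule. Give each client, as its $k$-th duration, its longest duration in steps $(2k-2)\ell+1,\dots,(2k-1)\ell$. Every causal path of this schedule lifts to an original causal path of at least the same weight. Theorem 1 with $h=1$ and $D=8/N$ gives

$$\tau\gtrsim\mu(N\ell)/\ell.\tag{15}$$

For (a), $\mathcal D_t\ge\|W^N\|_F^2-1$ for $t\ge N$, so $\|W^N\|_F^2\le3$. Carne's bound [26] states that $W^r(j,k)\le2\exp(-\operatorname{dist}(j,k)^2/(2r))$, with distance taken in the graph of $W$. Let $\ell=\lceil\sqrt{2N\ln(2N^2)}\rceil$. Entries of $W^N$ at distance greater than $\ell$ are at most $N^{-2}$. Moving them to the diagonal changes $W^N$ by at most $1$ in Frobenius norm, and gives a valid $P_k$. Apply (15).

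For (b), take $\ell=\lceil\sqrt{NH}\rceil$, $t=2k\ell$ and $P_k=\frac1\ell\sum_{s=t-\ell+1}^tW_{t:s}$. The support condition holds because a path may stay at its client until step $s$. Also $\ell(P_k-\mathbf J)=R_t-W_{t:t-\ell+1}R_{t-\ell}$, so $\|P_k\|_F^2\le5$. Apply (15).

For (c), fix $2<\rho<\min\{3,\alpha-1\}$. For dyadic $b$, round $b^\rho$ up to a power of two $n_b$, capping and stopping at $N$. Let $\Pi_b$ average the groups of size $n_b$. Then $R_t=\sum_{b\ge2}(t\bmod b)(\Pi_{b/2}-\Pi_b)$, and these differences are mutually orthogonal projections. Both $\mathcal H_t$ and $\mathcal D_t$ are therefore $\lesssim\sum_bb^{2-\rho}\lesssim1$. Lemma 5 gives $\tau\lesssim\sum_bb^{(1+\rho)/\alpha-1}\lesssim1$. ∎

For $2<\alpha<3$ and unit drift, every fixed symmetric gossip matrix is thus polynomially slower than Algorithm 1. Random data heterogeneity moves the scalability threshold for drift from $\alpha=2$ to $\alpha=3$.

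### C. Comparison With Minibatch SGD

Theorem 4 applies to any batch size, once $X$ and $\sigma^2$ describe one batch. Nested schedules therefore remain optimal when the batch size is also tuned. Minibatch SGD is the one-tier schedule of period one. We claim no gain over it when $\delta=L$, but for smaller $\delta$ the gain can be polynomial.

Take $\alpha>2$ and $N=L/\delta=\sigma^2/(L\varepsilon)$, with $\varepsilon\le\delta B^2/600$. Then (14) has order $LB^2/\varepsilon$, the same order as with deterministic durations.

Now consider minibatch SGD with $n$ clients, each computing $s$ gradients in sequence per step. Lemma 2 with variance $\sigma^2/s$ gives $\eta L<2$, $T\gtrsim B^2/(\eta\varepsilon)$ and $ns\gtrsim\eta LN$. Each step takes expected time $\gtrsim(ns)^{1/\alpha}$. Its total time is therefore $\gtrsim N^{1/\alpha}LB^2/\varepsilon$ for every $n$, $s$ and $\eta$.

## IX. Conclusion

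For synchronous local SGD with IID durations and free communication, nested aggregation is within a universal constant of the best doubly stochastic schedule. This holds for time per step at a given drift. For smooth convex losses with IID data and a constant learning rate, it also holds for the time to reach a small worst-case time-averaged error.

The lower-bound constant is very small, so the results determine orders of magnitude only. They do not cover asynchronous methods, unequal client speeds or communication costs. For non-IID data, we have located the drift threshold for Pareto durations, but have not determined the optimal training time.
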